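\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\title{On the approximability of the order batching problem in single-block warehouses and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Order Batching Problem (OBP) asks how to group customer orders into picking tours of at most $c$ orders so as to minimize the total walking distance. It has long been known to be NP-hard. This paper determines how well it can be approximated for fixed $c$, up to a lower-order term. For every sufficiently large fixed $c$, approximating the OBP within a factor $\ln c-\mathcal{O}(\ln\ln c)$ is NP-hard. This holds in single-block warehouses, where routing is easy, and even if the algorithm may use batches of any larger fixed size. The greedy algorithm achieves $\ln c+1$ with any number of blocks. The hard instances have many long aisles and many items per order. As corollaries, we obtain the worst-case gap of the set partitioning relaxation and hardness results for related problems.
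\end{abstract}

\section{Introduction}

Order picking is usually the most expensive activity of a manual warehouse, and walking is its largest component \citep{dekoster}. Once the products are stored, two decisions govern the distance walked. The Picker Routing Problem (PRP) asks for a shortest tour through given locations. The Order Batching Problem (OBP) asks which orders should share a tour. The OBP has a large literature of heuristics and exact methods \citep{pardo,briant}, which continues to grow \citep{grosz}.

\citet{prunet} showed that the PRP is strongly NP-hard in conventional multi-block warehouses, and deduced the same for the OBP with two orders per batch. This source of difficulty is mild, because routes can be approximated to any fixed precision in polynomial time \citep{klein}. Batching is also NP-hard when routing is easy \citep{gademann}. These results do not say whether an efficient batching method can guarantee to be within one percent of the optimum, or within any constant factor.

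We show that no constant factor can be guaranteed for all capacities unless $\mathrm{P}=\mathrm{NP}$. More precisely, for every large fixed number $c$ of orders per batch, the best ratio achievable in polynomial time then lies between $\ln c-\mathcal{O}(\ln\ln c)$ and $\ln c+1$. The upper bound follows directly from known results, and the lower bound is our contribution. It uses a single block whose aisles grow in number and length with the instance, and orders whose size is a very large constant. Section~\ref{sec:def} defines the problem and Section~\ref{sec:lit} discusses earlier work. The lower bound is proved in Section~\ref{sec:main} and applied to other problems in Section~\ref{sec:related}. Section~\ref{sec:concl} concludes.

\section{Problem definition}\label{sec:def}

A conventional warehouse has $K$ blocks bounded by cross aisles. Each block has $A$ parallel aisles, and each aisle has $L$ locations. Consecutive locations are at distance $D^{loc}$ and consecutive aisles at distance $D^{aisle}$. The first and last locations of an aisle are at distance $D^{end}$ from the adjacent cross aisle. The depot lies on the first cross aisle.

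An \emph{order} is a nonempty set of locations, and a \emph{batch} is a set of orders. The length $\mathrm{len}(B)$ of a batch $B$ is that of a shortest closed walk from the depot through all locations of its orders. Given a capacity $c$, the OBP asks for a partition of the orders into batches of at most $c$ orders with minimum total length. We write $\OPT_c$ for this minimum, and $[q]$ for $\{1,\dots,q\}$.

\section{Previous complexity results}\label{sec:lit}

\paragraph{Known results for routing and batching.}
The PRP is polynomially solvable with one block \citep{ratliff} and with any fixed number of blocks \citep{pansart}. It is strongly NP-hard in general \citep{prunet}. As a Steiner TSP on a planar graph, it has a polynomial-time approximation scheme \citep{klein}. With one block, \citet{gademann} proved that the OBP is polynomial for $c=2$ and strongly NP-hard for larger batches. We know of no earlier result that excludes a constant ratio for the OBP under the assumption $\mathrm{P}\ne\mathrm{NP}$.

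\paragraph{Results for set covering.}
For weighted set cover with sets of size at most $c$, the greedy algorithm finds a cover whose cost is at most $H_c=1+\frac12+\dots+\frac1c$ times the value of the linear relaxation \citep{chvatal}. This gives the following bound.

\begin{proposition}\label{prop:greedy}
For every fixed $c\ge2$, the OBP with any number of blocks can be approximated within $\ln c+1$ in polynomial time.
\end{proposition}

Indeed, one can list all batches, route each within a factor $1+\varepsilon$, and run the greedy algorithm. Removing repeated orders lengthens no tour, and $(1+\varepsilon)H_c\le\ln c+1$ for small $\varepsilon$.

For set cover itself, a ratio of $\ln c-\mathcal{O}(\ln\ln c)$ is NP-hard to achieve \citep{trevisan}, by a refinement of the work of \citet{lund} and \citet{feige}. This does not transfer directly to batching. A set cover instance lists the sets that may be used. In the OBP, \emph{any} $c$ orders may share a tour, and their overlaps dictate its cost. A logarithmic gap arises from the last few uncovered elements, and a batching algorithm is free to regroup them. A similar obstacle underlies the Johnson Coverage Hypothesis of \citet{jch}.

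\paragraph{Results for related grouping problems.}
When aisles are long, the OBP essentially asks to group sets so that their unions are small. This objective also appears in SONET edge partitioning \citep{goldschmidt}, traffic grooming \citep{amini} and vector assignment \citep{dokka}. The last two papers prove APX-hardness, which leaves constant ratios possible.

\paragraph{Origin of the tools.}
Lemma~\ref{lem:cover} adapts the partition systems of \citet{feige}. It pads the instance with idle coordinates, as in the smooth label cover of \citet{khot}. Lemma~\ref{lem:geom} uses mod-2 homology covers, which \citet{ags} and \citet{ostrovskii} used to embed graphs of large girth. Lemma~\ref{lem:transfer} is a transference statement in the spirit of \citet{conlon} and \citet{barak}, proved with the minimax argument of \citet{gowers} and \citet{rttv}. Random sparsification of point and line configurations was used for lower bounds on $\varepsilon$-nets by \citet{balogh}.

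\section{Approximability of the OBP in conventional warehouses}\label{sec:main}

Our main result shows that Proposition~\ref{prop:greedy} is essentially best possible, and that extra capacity does not help.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ such that the following problem is NP-hard for every sufficiently large fixed $c$ and every fixed $\bar c\ge c$. Given a number $W$ and a set of orders in a single-block warehouse with $D^{loc}=D^{aisle}=D^{end}=1$, distinguish between
\[
\OPT_c\le W\qquad\text{and}\qquad \OPT_{\bar c}\ge(\ln c-\gamma\ln\ln c)\,W .
\]
All orders in the hard instances have the same number of items, which depends only on $c$ and $\bar c$.
\end{theorem}

The proof rests on five lemmas. The first two provide a hard covering problem. The third builds a geometry of points and lines in which points can only be grouped cheaply along lines. The last two thin out this geometry, so that the useful lines correspond to the sets of the covering problem while covering remains equally expensive. Throughout, $g$ is a sufficiently large integer. It will be the gap, up to an additive constant.

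We start from the standard hardness of label cover \citep{arora,raz}, in the regular form given by the 3SAT-5 formulas of \citet{feige}.

\begin{lemma}\label{lem:lc}
There is a constant $\alpha>0$ such that the following problem is NP-hard for every fixed $r\ge1$. The input is a bipartite graph with degree $d=3^r$ on its side $U$ and degree $k=5^r$ on its side $V$, and a map $\pi_{uv}:\Sigma\to\Lambda$ for each edge, where $|\Sigma|=7^r$ and $|\Lambda|=2^r$. A labeling of $U$ by $\Sigma$ and of $V$ by $\Lambda$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. One must distinguish YES instances, where some labeling satisfies all edges, from NO instances, where none satisfies more than a fraction $2^{-\alpha r}$ of them.
\end{lemma}

Take the least $r$ with $2^{-\alpha r}\le g^{-5}$, and put $t=g^4$ and $\Delta=td$. Then $d$, $k$, $|\Sigma|$ and $\Delta$ are all $g^{\mathcal{O}(1)}$.

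Let $\mathcal U=U^t$. A \emph{fiber} is a $t$-tuple with one entry in $V$ and all other entries in $U$. Let $\mathcal V$ be the set of fibers. A \emph{zone} is a tuple in $V^t$. For two tuples of different kinds, we write $\sim$ if at every position their entries are equal or adjacent. The letters $a$, $b$ and $y$ denote a member of $\mathcal U$, a fiber and a zone. The set $N(a)$ of fibers $b\sim a$ has size $\Delta$. The set $N(b)$ of tuples $a\sim b$ has size $k$. Hence $k|\mathcal V|=\Delta|\mathcal U|$. We use three facts about zones.
\begin{enumerate}
\item[(Z1)] If $a\sim b$ and $b\sim y$, then $a\sim y$. Each $a$ has $d^t$ zones, and each $b$ has $d^{t-1}$.
\item[(Z2)] If $a\sim y$, exactly $t$ fibers satisfy $a\sim b\sim y$.
\item[(Z3)] For $J\subseteq N(a)$, the fraction of the zones of $a$ that are adjacent to a fiber of $J$ is at least $\varphi(J):=1-e^{-|J|/d}$.
\end{enumerate}
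The first two are immediate. For the third, let $J_j$ consist of the fibers of $J$ whose entry in $V$ is at position $j$. The fraction is then $1-\prod_j(1-|J_j|/d)$.

For $a\sim b$ differing at position $j$, and $\sigma\in\Sigma^t$, put $\pi_{ab}(\sigma)=\pi_{a_jb_j}(\sigma_j)$. This defines a label cover instance on $\mathcal U\cup\mathcal V$. Fixing $j$ and the other entries partitions its edges into copies of the original instance. In the NO case, no labeling therefore satisfies more than a fraction $g^{-5}$ of its edges. In the YES case, labeling each entry separately satisfies all of them.

The covering problem has a \emph{set} $S=(a,\sigma)$ for each $a\in\mathcal U$ and $\sigma\in\Sigma^t$. It has an \emph{element} $(b,x)$ for each fiber $b$ and each map $x:\Lambda\to N(b)$. This element belongs to $(a,\sigma)$ if $a\sim b$ and $x(\pi_{ab}(\sigma))=a$. Sets may be bought in part. A \emph{plan} gives each set $S=(a,\sigma)$ a \emph{pattern} $J_S\subseteq N(a)$, and covers $(b,x)$ if $b\in J_S$ for some set $S$ containing it. The \emph{price} of the plan is $P=\sum_S\varphi(J_S)/|\mathcal U|$. Let $\xi$ be the fraction of the elements that it leaves uncovered.

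\begin{lemma}\label{lem:cover}
In the NO case, every plan satisfies $P+g^3e^g\xi\ge g$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:cover}.}
We may assume $P\le g$. Call $S$ \emph{big} if $|J_S|\ge d\ln g$, and \emph{small} otherwise. A big set has $\varphi(J_S)\ge1-1/g$. By concavity, a small set has $|J_S|\le2d\ln g\cdot\varphi(J_S)$. We consider three properties of a uniformly random fiber $b$.

First, let $kr_b$ be the number of big sets $(a,\sigma)$ with $a\sim b$. The mean of $r_b$ is at most $g/(1-1/g)\le g+2$. By Markov's inequality, $r_b\le g+4$ with probability at least $2/(g+4)\ge1/g$.

Second, let $ks_b$ be the number of small sets with $b\in J_S$. The mean of $s_b$ is at most $2dg\ln g/\Delta=2\ln g/g^3$. Thus $s_b>1/g$ with probability at most $2\ln g/g^2$.

Third, call $a$ \emph{modest} if it has at most $g^2$ big sets. Call $b$ \emph{consistent} if, for some $\lambda\in\Lambda$, at least $k/g$ modest neighbors $a$ have a big set $(a,\sigma)$ with $\pi_{ab}(\sigma)=\lambda$. Label each consistent fiber by such a $\lambda$, and each modest $a$ by one of its big sets at random, if it has any. In expectation, this satisfies at least a fraction $g^{-3}$ of the edges at each consistent fiber. Hence $b$ is consistent with probability at most $g^{-2}$.

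It follows that at least a fraction $1/(2g)$ of the fibers are inconsistent and have $r_b\le g+4$ and $s_b\le1/g$. Fix such a fiber. Let $f_\lambda$ be the fraction of its neighbors $a$ that have a set $S=(a,\sigma)$ with $b\in J_S$ and $\pi_{ab}(\sigma)=\lambda$. At most a fraction $r_b/g^2\le2/g$ of the neighbors are not modest, so $f_\lambda\le1/g+2/g+s_b\le4/g$. Moreover, $\sum_\lambda f_\lambda\le r_b+s_b\le g+5$. For a random $x$ the values $x(\lambda)$ are independent, so $(b,x)$ is uncovered with probability
\[
\prod_\lambda(1-f_\lambda)\ \ge\ \exp\Bigl(-\frac{g+5}{1-4/g}\Bigr)\ \ge\ e^{-g-10}.
\]
Therefore $\xi\ge e^{-g-10}/(2g)\ge e^{-g}/g^2$.
\done

For $q,s\ge2$, a \emph{$(q,s)$-geometry} is a finite nonempty set $Z$ of points with $q$ partitions into sets of size $s$, called the \emph{lines} of colors $1,\dots,q$, such that two lines share at most one point. We write $\ell_i(z)$ for the line of color $i$ through $z$. Each color has $N=|Z|/s\ge s$ lines. In the next lemma, the members of $\Omega$ will become aisles.

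\begin{lemma}\label{lem:geom}
For all $q,s,\bar c\ge2$, there are a $(q,s)$-geometry $Z$, a finite family $\Omega$ of subsets of $Z$, possibly with repetitions, and a number $\omega_0>0$ such that $F(X)=|\{\omega\in\Omega:\omega\cap X\ne\emptyset\}|/\omega_0$ has the following properties.
\begin{enumerate}
\item[(a)] $F(\{z\})=1/g$ for every point, and $F(\ell)\le1$ for every line.
\item[(b)] If $|X|\le\bar c$, each point of $X$ can be assigned to a line through it so that every line $\ell$ receives a number $m_\ell\ge|X\cap\ell|-1$ of points, and
\[
F(X)\ \ge\ \sum_\ell\Bigl(1-\frac2g\Bigr)\Bigl(1-\bigl(1-\tfrac1g\bigr)^{m_\ell}\Bigr).
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:geom}.}
Put $p=1/g$, and choose an integer $T\ge1$ with $\bar c^{\,2}p^{T}\le p$.

\emph{The geometry.} Let $G$ be the bipartite incidence graph of the points and lines of a $(q,s)$-geometry, and fix a vertex $o$. We add sets modulo 2, and write $\partial E$ for the set of vertices of odd degree in an edge set $E$. The \emph{cover} $\widehat G$ has as vertices the pairs $(w,E)$ with $\partial E=\{o\}+\{w\}$. For each edge $ww'$ of $G$, it joins $(w,E)$ to $(w',E+\{ww'\})$. Each vertex above $w$ has exactly one neighbor above each neighbor of $w$.

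A cycle of $\widehat G$ projects to a closed walk that never immediately turns back, so this walk contains a cycle of $G$. It also uses every edge an even number of times. The girth of $\widehat G$ is thus at least twice that of $G$. In particular, $\widehat G$ is again the incidence graph of a $(q,s)$-geometry. Starting from $[s]^q$ with its axis-parallel lines and taking covers repeatedly, we obtain a graph $G$ of girth greater than $2(\bar cT+1)$. Let $Z$ be the geometry of $\widehat G$.

\emph{The family.} Let $n_0$ be the number of lines of $G$. A point $(x,E)$ of $Z$ has one \emph{coordinate} for each line $h$ of $G$, namely the set $E_h$ of edges of $E$ incident with $h$. The coordinates determine the point. Mark every possible value of every coordinate independently with probability $p$, and let $\omega$ consist of the points whose coordinates are all marked. Since $p=1/g$, this distribution is uniform on a finite family $\Omega$. Normalize so that
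\[
F(X)=\Pr[\omega\cap X\ne\emptyset]/p^{n_0-1}.
\]
The points of a line of $Z$ agree in all coordinates but one, which gives (a).

\emph{The lower bound.} Join two points of $X$ if they differ in at most $T$ coordinates, and call the connected components \emph{clusters}. Fix a cluster and a line $(h^*,E^*)$ through one of its points. Outside a common set of at most $\bar cT+1$ coordinates, all points of the cluster agree with $E^*$. By the girth bound, the edges of $G$ at these exceptional lines form a forest. For a point $(x,E)$ of the cluster, $E+E^*$ lies in this forest and has odd vertices $h^*$ and $x$. It is therefore the path from $h^*$ to $x$.

Root the tree of $h^*$ at $h^*$. Let $X_h$ consist of the points $(x,E)$ of the cluster for which $x$ is a child of $h$. These points lie on one line of $Z$ above $h$, and we assign them to it. If a line of $Z$ above $h$ contains several points of $X$, they belong to one cluster and project to distinct neighbors of $h$ in its tree. At most one of these is not a child of $h$. Hence $m_\ell\ge|X\cap\ell|-1$.

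For $X_h\ne\emptyset$, consider the event that $\omega$ meets $X_h$ and that the value $E^*_h$ of coordinate $h$ is unmarked. The points of $X_h$ agree outside coordinate $h$. In that coordinate, their values differ from each other and from $E^*_h$. The event thus has probability
\[
p^{n_0-1}(1-p)\bigl(1-(1-p)^{|X_h|}\bigr).
\]
Within a cluster these events are disjoint. Indeed, of two distinct lines $h$ and $h'$, one is not an ancestor of the other, say $h$. Every point of $X_{h'}$ then has the value $E^*_h$ in coordinate $h$, so the event of $h'$ requires that value to be marked.

Finally, two points of different clusters both lie in $\omega$ with probability at most $p^{n_0+T}$. Inclusion--exclusion over the clusters gives
\[
F(X)\ \ge\ (1-p)\sum_\ell\bigl(1-(1-p)^{m_\ell}\bigr)-\bar c^{\,2}p^{T+1}.
\]
The subtracted term is at most $p^2$, and the sum is at least $p$ when $X\neq\emptyset$. This proves (b).
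\done

We now \emph{choose} a small fraction $\zeta$ of the lines. Put $\nu_i(z)=1/\zeta$ if $\ell_i(z)$ is chosen, and $\nu_i(z)=0$ otherwise. We identify a function on the lines of color $i$ with the function on $Z$ that is constant on each of these lines. The symbol $\E_z$ denotes the average over $Z$. The next lemma says that decisions taken on the chosen lines can be imitated by random decisions on all lines.

\begin{lemma}\label{lem:transfer}
Fix integers $q,Q\ge2$ and $\zeta,\eta\in(0,1)$, and let $s$ be large enough. In any $(q,s)$-geometry, choose each line independently with probability $\zeta$. With probability at least $0.9$, the following holds. Every labeling $\psi$ of the chosen lines of one color by $[Q]$ has a \emph{model} $\tilde\psi$, which gives each line of that color a probability distribution on $[Q]$, such that
\begin{equation}\label{eq:transfer}
\Bigl|\,\E_z\prod_{i\in I}\nu_i(z)\one[\psi_i(z)\in Y_i]\;-\;\E_z\prod_{i\in I}\tilde\psi_i(z)(Y_i)\Bigr|\le\eta
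\end{equation}
for all $I\subseteq[q]$, all labelings $\psi_i$ of color $i$, and all $Y_i\subseteq[Q]$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:transfer}.}
Fix a color $i$ and a small $\beta>0$. A \emph{test} is a function on the lines of color $i$ of the form
\[
f(\ell)=\frac1s\sum_{z\in\ell}\ \prod_{j\ne i}h_j(z),
\]
where $h_j$ maps the lines of color $j$ to $\{0,1\}$. Let $\mathcal F$ be the convex hull of the tests and their negatives. By multilinearity, $\mathcal F$ also contains these expressions when the $h_j$ take values in $[0,1]$.

We first show that, as $s\to\infty$, some family of $e^{o(N)}$ functions approximates every $f\in\mathcal F$ with mean absolute error at most $\beta$. Write $f$ as the expectation of a random signed test, and draw $m=\lceil18/\beta^2\rceil$ such tests independently. In each of them, independently replace every value $1$ of every $h_j$ by $1/\tau$ with probability $\tau=s^{-1/q}$, and by $0$ otherwise. Let $f'$ be the average of the $m$ resulting functions, so that $\E f'(\ell)=f(\ell)$.

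Distinct points of $\ell$ share no other line. Given a test, its $s$ modified products along $\ell$ are therefore independent, each with variance at most $\tau^{-q}=s$. Hence $f'(\ell)$ has variance at most $2/m$. By Markov's inequality, some outcome has mean absolute error at most $3\sqrt{2/m}\le\beta$ and retains at most $3\tau mqN$ nonzero values. An outcome is determined by $m$ signs and by the positions of these values among at most $mqN$ positions. Since $\tau\to0$, there are $e^{o(N)}$ possibilities. We truncate these functions to $[-1,1]$, which does not increase the error.

For a fixed function $f$ from the lines of color $i$ to $[-1,1]$, Hoeffding's inequality gives $\Pr[\E_z(\nu_i-1)f>\beta]\le e^{-2\beta^2\zeta^2N}$. Apply this to every pointwise maximum of $Q$ approximating functions. With probability $1-o(1)$, we obtain
\[
\E_z(\nu_i-1)\max_{J\in[Q]}f_J\ \le\ \beta':=\beta+Q\beta/\zeta\qquad\text{for all }f_1,\dots,f_Q\in\mathcal F .
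\]
Assume this for every color. Given a labeling $\psi$ of color $i$, consider
\[
\Phi(\tilde\psi,f_1,\dots,f_Q)=\sum_{J\in[Q]}\E_z\bigl(\nu_i(z)\one[\psi(z)=J]-\tilde\psi(z)(J)\bigr)f_J(z).
\]
For fixed $f_1,\dots,f_Q$, let $\tilde\psi$ select on each line an index that maximizes $f_J$. Then $\Phi\le\beta'$. By the minimax theorem, a single $\tilde\psi$ achieves $\Phi\le\beta'$ on all of $\mathcal F^Q$. We take it as the model of $\psi$.

Set $f_J=\pm f$ for $J\in Y_i$, and $f_J=0$ otherwise. This shows that replacing one factor in the first product of \eqref{eq:transfer} by its model changes the average by at most $\zeta^{-q}\beta'$, because each other factor is a function of another color with values in $[0,1/\zeta]$. Replacing the factors one at a time gives a total error of at most $q\zeta^{-q}\beta'$. This is at most $\eta$ when $\beta$ is small enough.
\done

Taking $Y_i=[Q]$ in \eqref{eq:transfer} shows that $\nu_I:=\prod_{i\in I}\nu_i$ has average at most $1+\eta$. In particular, with $n:=\zeta N$, each color has at most $(1+\eta)n$ chosen lines. The last lemma selects the points that will become orders.

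\begin{lemma}\label{lem:template}
Fix $q,Q\ge2$, $\kappa>0$ and $\eta\in(0,\frac12)$. Let $\Theta$ be a finite set of \emph{types}, each with a probability distribution $\mu_\theta$ on the subsets of $[q]$. There are a rational $\zeta\in(0,1)$ and an integer $s$ for which every $(q,s)$-geometry has a choice of lines satisfying the conclusion of Lemma~\ref{lem:transfer}, and a set of triples $(\theta,I,z)$ with $\mu_\theta(I)\nu_I(z)>0$, such that:
\begin{enumerate}
\item[(a)] Each type occurs in at most $2\kappa n$ triples.
\item[(b)] Distinct triples have distinct points. If the points of two triples lie on a common line of color $i$, then $i$ belongs to both of their sets $I$.
\item[(c)] For every type $\theta$ and every set $\mathcal S$ of chosen lines, the number of triples $(\theta,I,z)$ with $\ell_i(z)\notin\mathcal S$ for all $i\in I$ is at least
\[
\tfrac12\kappa n\,\xi_\theta(\mathcal S)-|\mathcal S|\ln q-4n,\qquad\text{where}\quad \xi_\theta(\mathcal S)=\E_{I\sim\mu_\theta}\E_z\prod_{i\in I}\nu_i(z)\one[\ell_i(z)\notin\mathcal S].
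\]
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:template}.}
Take $\zeta$ with $|\Theta|^2\kappa^2q\zeta\le1/20$, and let $s\to\infty$, so that $n\to\infty$. Choose the lines at random. Then draw each triple $(\theta,I,z)$ independently with probability $\rho\,\mu_\theta(I)\nu_I(z)$, where $\rho=\kappa n/|Z|=\kappa\zeta/s$. These probabilities are at most $1$ for large $s$.

Suppose that the lines satisfy Lemma~\ref{lem:transfer}. The expected number of triples of a type is then at most $(1+\eta)\kappa n$, so (a) holds with probability $1-o(1)$. The count $X$ in (c) is a sum of independent indicators with mean $\kappa n\,\xi_\theta(\mathcal S)$. Since $\E e^{-X}\le e^{-\E X/2}$, we have
\[
\Pr\bigl[X<\tfrac12\E X-|\mathcal S|\ln q-3n\bigr]\le q^{-|\mathcal S|}e^{-3n}.
\]
There are at most $2qn$ chosen lines, so $\sum_{\mathcal S}q^{-|\mathcal S|}\le(1+1/q)^{2qn}\le e^{2n}$. With probability at least $1-|\Theta|e^{-n}$, property (c) therefore holds with $3n$ in place of $4n$.

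Say that a drawn triple $(\theta,I,z)$ \emph{clashes} if another drawn triple $(\theta',I',z')$ has $z'=z$, or has $z'\in\ell_i(z)$ for some $i\notin I$. We average over both random steps. If $z'=z$, the expectation of $\nu_I(z)\nu_{I'}(z')$ is at most $\zeta^{-q}$. Otherwise it equals $1$, because the only line through both points does not occur in $\nu_I(z)$. The expected number of clashing triples is thus at most
\[
|\Theta|^2|Z|\rho^2(\zeta^{-q}+qs)=|\Theta|^2\kappa^2n\,(\zeta^{1-q}/s+q\zeta)\le n/10 .
\]
So at most $n$ triples clash, with probability at least $0.9$. All these events occur together with positive probability. Deleting the clashing triples then gives (a), (b) and (c).
\done

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $g$ be the largest integer with $e^gg^{\gamma_0}\le c$, where $\gamma_0$ is an absolute constant fixed below. Then $g\ge\ln c-\gamma_0\ln\ln c-1$. We reduce from Lemma~\ref{lem:lc} and obtain a gap of $g-10$.

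\emph{Colors and types.} Say that the set $(a,\sigma)$ is adjacent to the zones $y\sim a$. Greedily color the sets and fibers so that any two of them adjacent to a common zone have different colors. Each has at most $d^t$ zones, and each zone is adjacent to $k^t|\Sigma|^t$ sets and $tk^{t-1}$ fibers. A number $q$ of colors that depends only on $g$, with $\ln q=g^{\mathcal{O}(1)}$, is therefore enough. Write $\chi$ for the coloring.

Let $I(b,x)$ be the set of colors of the sets containing $(b,x)$. By (Z1), these sets have distinct colors. The type $\theta(b)$ of a fiber consists of $\chi(b)$ and of the distribution $\mu_{\theta(b)}$ of $I(b,x)$ for uniform $x$. All probabilities are multiples of $k^{-|\Lambda|}$, so the types range over a finite set $\Theta$ that depends only on $g$. Put
\[
Q=2^\Delta,\qquad \kappa=\frac{ck}{g\Delta},\qquad \eta=\min\Bigl\{\frac1{Q|\Sigma|^t},\ \frac1{g^3e^g}\Bigr\}.
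\]
Take $\zeta$ and $s$ from Lemma~\ref{lem:template}, then $Z$ and $\Omega$ from Lemma~\ref{lem:geom}, and finally the chosen lines and triples from Lemma~\ref{lem:template}. These finite objects depend only on $c$ and $\bar c$. They are built into the reduction, which is thus deterministic and runs in polynomial time.

\emph{The instance.} The warehouse has one aisle $(y,\omega)$ for each zone $y$ and each $\omega\in\Omega$. With $A$ the number of aisles, each aisle has length $H=2gA$, that is, $L=H-1$. For every fiber $b$ and every triple $(\theta(b),I,z)$, there is an order $(b,I,z)$. It requests the middle location of each aisle $(y,\omega)$ with $y\sim b$ and $z\in\omega$. Every order has $d^{t-1}\omega_0/g$ items. With $\Gamma=n|\mathcal U|$, the number of orders is at most $2\kappa n|\mathcal V|=2c\Gamma/g$.

Reaching the middle of an aisle and leaving it takes a distance of at least $H$. A batch that requests $j\ge1$ aisles therefore satisfies
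\begin{equation}\label{eq:length}
jH\ \le\ \mathrm{len}(B)\ \le\ jH+2A\ \le\ (1+1/g)\,jH .
\end{equation}
Let $Z_y(B)$ be the set of points of the orders $(b,I,z)\in B$ with $b\sim y$. Define the \emph{weight} of $B$ as
\[
w(B)=d^{-t}\sum_yF(Z_y(B)).
\]
Then $j=d^t\omega_0\,w(B)$, so it suffices to compare total weights.

A \emph{lifted set} is a pair $(S,\ell)$, where $S=(a,\sigma)$ is a set and $\ell$ is a chosen line of color $\chi(S)$. It contains the orders $(b,I,z)$ with $b\sim a$, $\chi(S)\in I$ and $z\in\ell$. By (Z1) and Lemma~\ref{lem:geom}(a), a batch inside a lifted set has weight at most $1$.

\emph{The YES case.} Let $\sigma_a$ and $\lambda_b$ be labels that satisfy all edges. An order $(b,I,z)$ has $I=I(b,x)$ for some $x$. For $a=x(\lambda_b)$, the set $S=(a,\sigma_a)$ contains $(b,x)$. Hence $\chi(S)\in I$, the line $\ell_{\chi(S)}(z)$ is chosen, and the order lies in a lift of $S$. The at most $(1+\eta)\Gamma$ lifts of the sets $(a,\sigma_a)$ thus cover all orders. Assign each order to one such lift. Cut each lift into batches of exactly $c$ orders and at most one smaller batch. The total weight is at most
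\begin{equation}\label{eq:yes}
(1+\eta)\Gamma+2\Gamma/g\ \le\ (1+3/g)\,\Gamma .
\end{equation}

\emph{The NO case.} Consider a partition into batches of at most $\bar c$ orders, with total weight $R\Gamma$. We show that $R\ge g-6$, and may assume $R\le g$. Let $J(S,\ell)$ be the set of fibers $b$ such that some batch contains more than $g^2$ orders of $(S,\ell)$ with fiber $b$. Call an order with fiber $b$ \emph{served} if it lies in a lifted set with $b\in J(S,\ell)$. Let $M$ be the number of unserved orders.

Fix a zone $y$. The fibers adjacent to $y$ have distinct types, so their orders have distinct points by Lemma~\ref{lem:template}(b). Suppose that two or more of these points lie on a line $\ell$ of color $i$. The same property shows that all the corresponding orders belong to $(S,\ell)$, where $S$ is the unique set of color $i$ adjacent to $y$.

Apply Lemma~\ref{lem:geom}(b) to every $Z_y(B)$. This bounds $d^tR\Gamma$ from below by a sum of nonnegative terms indexed by $(B,y,\ell)$. We use this sum in two ways.

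First, suppose that $y$ is adjacent to a fiber of $J(S,\ell)$. Then some batch has $m_\ell\ge g^2$ in zone $y$, and its term is at least $1-3/g$. The pair $(y,\ell)$ determines $S$, so no term is counted twice. By (Z3),
\begin{equation}\label{eq:price}
\sum_{(S,\ell)}\varphi(J(S,\ell))\ \le\ \frac{R\,\Gamma}{1-3/g}.
\end{equation}

Second, every term with $m_\ell\ge1$ is at least $1/(2g)$, and at most $tg^2$ unserved orders are assigned to it. Indeed, if $\ell$ carries several points of $Z_y(B)$, their orders lie in one lifted set. By (Z2) they use at most $t$ fibers, and each fiber contributes at most $g^2$ unserved orders. Since each order appears in $d^{t-1}$ zones,
\begin{equation}\label{eq:unserved}
M\ \le\ 2dtg^3R\,\Gamma .
\end{equation}

Let $\mathcal S_b$ be the set of lines $\ell$ with $b\in J(S,\ell)$ for some $S$. The unserved orders of fiber $b$ are exactly those counted in Lemma~\ref{lem:template}(c) for $\theta(b)$ and $\mathcal S_b$. Let $\bar\xi$ be the average of $\xi_{\theta(b)}(\mathcal S_b)$ over the fibers. Summing over $b$ gives
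\[
\frac{c\,\Gamma}{2g}\,\bar\xi\ \le\ M+\ln q\sum_{(S,\ell)}|J(S,\ell)|+4\Delta\Gamma .
\]
Concavity gives $|J|\le2\Delta\varphi(J)$ for every pattern $J$. By \eqref{eq:price} and \eqref{eq:unserved}, the right-hand side is at most $g^{\mathcal{O}(1)}\Gamma$, with an exponent that does not depend on $\gamma_0$. Hence $\bar\xi\le g^{\mathcal{O}(1)}/c$. We fix $\gamma_0$ so that this implies $\bar\xi\le g^{-3}e^{-g}$.

We now construct a random plan. For each set $S$, the map $\ell\mapsto J(S,\ell)$ labels the chosen lines of color $\chi(S)$ by $Q$ possible patterns. Let $\tilde\psi_S$ be its model. Pick one point $z\in Z$ uniformly, and then draw each $J_S$ independently from $\tilde\psi_S(z)$.

By \eqref{eq:transfer} with a single color, $\Pr[J_S=J]\le|\{\ell:J(S,\ell)=J\}|/n+\eta$. Together with \eqref{eq:price}, this gives
\[
\E P\ \le\ \frac R{1-3/g}+Q|\Sigma|^t\eta\ \le\ \frac R{1-3/g}+1 .
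\]
Next, apply \eqref{eq:transfer} with $I=I(b,x)$, where each $Y_i$ consists of the patterns that avoid $b$. The second average in \eqref{eq:transfer} is then the probability that $(b,x)$ is uncovered. Averaging over $b$ and $x$ gives $\E\xi\le\bar\xi+\eta\le2g^{-3}e^{-g}$. Lemma~\ref{lem:cover} holds for every outcome, so
\[
g\ \le\ \E P+g^3e^g\,\E\xi\ \le\ \frac R{1-3/g}+3 .
\]
Hence $R\ge g-6$.

\emph{The gap.} Put $W=(1+1/g)(1+3/g)\,d^t\omega_0H\Gamma$. By \eqref{eq:length} and \eqref{eq:yes}, we have $\OPT_c\le W$ in the YES case. In the NO case, $\OPT_{\bar c}\ge(g-6)\,d^t\omega_0H\Gamma\ge(g-10)W$. The theorem follows with $\gamma=\gamma_0+1$.
\done

The covers in Lemma~\ref{lem:geom} cannot simply be replaced by the grid $[s]^q$ with its natural coordinates. An axis-parallel plane would then satisfy $F\le g$, however many points it contained, and leftover orders could be regrouped cheaply inside planes.

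\section{Approximability results for related problems}\label{sec:related}

\paragraph{Variants of the OBP.}
Theorem~\ref{thm:main} also applies when capacity is measured in items, because all its orders have the same size. Inequality~\eqref{eq:length} remains valid when empty blocks are added. Many studies prescribe a routing policy, such as return, S-shape, midpoint or largest gap. On our instances, these policies give tours of length between $jH$ and $(j+1)H+2A$. Replacing each aisle by $g$ copies before choosing $H$ ensures $j\ge g$, so the gap decreases by only an additive constant.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, the OBP with the capacity as part of the input has no polynomial-time constant-factor approximation, even if the algorithm may exceed the capacity by a constant factor. This holds for every fixed number of blocks, for capacities in orders or in items, and for optimal routing or any of the four policies above.
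\end{corollary}

\paragraph{The set partitioning relaxation.}
The branch-and-price method of \citet{gademann} uses the lower bound
\[
\mathrm{LP}_c=\min\Bigl\{\sum_{|B|\le c}\mathrm{len}(B)\,x_B\ :\ x\ge0,\ \sum_{B\ni o}x_B=1\text{ for every order }o\Bigr\}.
\]
Our construction determines the worst-case quality of this bound without any complexity assumption.

\begin{corollary}
For large $c$, the supremum of $\OPT_c/\mathrm{LP}_c$ over single-block instances lies between $\ln c-\mathcal{O}(\ln\ln c)$ and $H_c$.
\end{corollary}

The upper bound is that of \citet{chvatal}. For the lower bound, take a NO instance of Lemma~\ref{lem:lc} in its standard form. There, a vertex of $U$ is an $r$-tuple of clauses with three distinct variables each. A label gives a satisfying assignment of each clause, and $\pi_{uv}$ reads one variable from each.

For each clause in each entry of $a$, independently pick one of the four assignments that make an odd number of its literals true. This gives a random $\sigma$ for which every $\pi_{ab}(\sigma)$ is uniform on $\Lambda$. Give each lift of $(a,\sigma)$ the probability of $\sigma$ as its coefficient. An order with $I=I(b,x)$ is then covered with total coefficient $\sum_{a\sim b}|x^{-1}(a)|/|\Lambda|=1$. Cutting the lifts into batches as in \eqref{eq:yes} gives $\mathrm{LP}_c\le W$, whereas $\OPT_c\ge(g-10)W$.

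\paragraph{Storage location assignment.}
In this problem, products are assigned to distinct locations, some of which may remain empty. Each order is then picked in its own shortest tour, and the total length is minimized. We allow $D^{loc}=0$, as in the reduction of \citet{prunet}.

\begin{corollary}
For every sufficiently large fixed number $L$ of locations per aisle, it is NP-hard to approximate storage location assignment within $\ln L-\mathcal{O}(\ln\ln L)$ in single-block warehouses with $D^{loc}=0$ and $D^{end}$ part of the input.
\end{corollary}

To see this, take the instance of Theorem~\ref{thm:main} with $c=\bar c=L$, and exchange the roles of orders and aisles. Each old order becomes a product. Each requested old aisle becomes an order for the products that requested it. The new warehouse has as many aisles $A'$ as products, with $D^{aisle}=1$ and $D^{end}=gA'$. A storage assignment is a partition of the old orders into groups of at most $L$. Its total number of aisle visits equals that of the corresponding batching. Inequality~\eqref{eq:length} holds for the new tours with $H=2gA'$, so the gap is preserved.

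\section{Conclusion}\label{sec:concl}

Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for order batching with a large fixed capacity $c$ is $\ln c$, up to an additive $\mathcal{O}(\ln\ln c)$. The threshold is the same for one block and for arbitrarily many. In the worst case, the loss therefore comes from grouping the orders, and neither better routing nor a bounded increase in capacity removes it.

The result is asymptotic and does not conflict with the good performance of batching methods on benchmark instances. It shows that a constant guarantee must rely on further assumptions, for example on the size of the orders or on the number or length of the aisles. Two questions are left open. The first is whether a constant ratio is possible when every order has only two or three items. The second is whether a logarithmic ratio is possible when $c$ is part of the input, since Proposition~\ref{prop:greedy} enumerates all batches.

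\end{document}
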